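\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}

\begin{document}
\title{A Short Proof that Sparse Superposition Codes\\ Achieve Capacity under AMP Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rush, Greig and Venkataramanan proved that sparse superposition codes with an exponentially decaying power allocation achieve the capacity of the AWGN channel under approximate message passing (AMP) decoding. We give a short, self-contained proof of their theorem, for the same decoder and the same number of iterations. We show that the AMP iterates stay close to those of an ideal successive cancellation decoder with a deterministic schedule. The Onsager term is handled by an entropy inequality and completing a square, so there is no need to condition on the history of the algorithm or to compute covariances between iterations. The same argument shows that the probability of exceeding any fixed section error rate is exponentially small in the block length.
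\end{abstract}

\section{Introduction}

We study coding for the additive white Gaussian noise (AWGN) channel, whose output is its input plus independent $\mathcal N(0,\sigma^2)$ noise. With average input power $P$, its capacity in nats is
\[
\C=\tfrac12\ln(1+P/\sigma^2).
\]
The sparse superposition codes (SPARCs) of Joseph and Barron \cite{JB12,JB14} approach this rate using codewords that are weighted sums of a few columns of a Gaussian matrix. Rush, Greig and Venkataramanan \cite{RGV} gave an approximate message passing decoder for these codes. They proved that at every rate $R<\C$, its section error rate tends to zero almost surely after an explicit finite number of iterations. The purpose of this paper is to give a simpler proof of that theorem.

\subsection{Approximate Message Passing and its Analysis}

An AMP algorithm \cite{DMM} alternates multiplications by a random matrix and its transpose with a denoising step. The matrix is reused, so it is not independent of the vectors it multiplies. The standard remedy, due to Bolthausen \cite{Bolt} and Bayati and Montanari \cite{BM}, is to compute its law given all earlier iterates. In \cite{RGV} this leads to a joint induction over eight pairs of statements about deviation terms, inner products between iterations, and projection coefficients, with polynomial rates of convergence throughout.

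SPARCs have a feature that allows a shortcut. At each step, almost every section of the estimate is either nearly correct or nearly zero, and one knows in advance which. Given the message, the estimate is therefore close to a \emph{deterministic} vector. The remainder depends on the matrix in a complicated way, but it can be controlled by inequalities that hold for all vectors at once.

\subsection{Contributions of the Paper}

\begin{itemize}
\item We prove \cite[Theorem 1]{RGV} by an induction with two hypotheses, both about the current iteration: the AMP estimate and the AMP residual are close to those of ideal successive cancellation (Lemma \ref{lem:main}). The only non-elementary tools are Gaussian concentration and the Sudakov--Fernique inequality. No state evolution theorem, and no lemma of \cite{RGV}, is assumed.
\item With no extra work, the proof bounds the probability of exceeding a fixed section error rate by $e^{-\kappa n}$, where $n$ is the block length. The number of sections and the section size may grow at arbitrary relative rates.
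\end{itemize}

\subsection{Related work}

The closest later proof is that of Rush and Venkataramanan \cite{RV}; see also the monograph \cite{VTB}. It streamlines parts of \cite{RGV} and gives a bound that is exponentially small in $n/(\log n)^{2T}$ after $T$ iterations, but it keeps the conditioning induction. So do the extensions to spatial coupling and general channels \cite{RHV,LXH}. Takeuchi \cite{Tak} uses state evolution to establish all-or-nothing behavior in the related setting of sublinear sparsity.

Reeves \cite{Ree} gives a streamlined derivation of general state evolution, by coupling the whole trajectory to a Gaussian process. To apply it here, one would still have to bring the decoder into his symmetric form, track Lipschitz constants that grow with the section size, match the Onsager coefficient, and control the covariance across iterations. Our argument needs neither that coupling nor these verifications. Gaussian comparison inequalities have been combined with AMP by Celentano \cite{Cel}, who applies them after conditioning on the iterates, and by Malik and Hassibi \cite{MH}, who relate them to AMP fixed points for convex estimators.

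Several of our ingredients are borrowed. The link between exponential power allocation and successive cancellation is in \cite{JB14}, and goes back to superposition coding \cite{Cov}. The decoding threshold, the schedule in Lemma \ref{lem:schedule}, and the passage from squared error to section errors are from \cite{RGV}; we reprove what we use. Lemma \ref{lem:section} is a calculation in Derrida's random energy model \cite{Der}, which was connected to SPARCs by Barbier and Krzakala \cite{BK}. Fact \ref{fact:chevet} is the Chevet--Gordon inequality \cite{Gor}. Bounding the bias of an adaptive choice by a relative entropy, as in Lemma \ref{lem:uniform}(b), is a known use of the Gibbs (Donsker--Varadhan) variational principle; see Russo and Zou \cite{RZ}. What we believe to be new is the direct comparison of the AMP iterates with successive cancellation, and the treatment of the Onsager term that makes it possible.

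\subsection{Paper outline and Notation}

Sections \ref{sec:code} and \ref{sec:decoder} recall the code and the decoder. The theorem is stated in Section \ref{sec:perf} and deduced in Section \ref{sec:proof} from a convergence lemma, which is proved in Section \ref{sec:lemproof}. Two short calculations are left to the Appendix.

\emph{Notation}: Rates are in nats. We write $[k]=\{1,\dots,k\}$, $x_+=\max\{x,0\}$, $B^*$ for the transpose of $B$, $\norm{\cdot}$ for the Euclidean norm, and $\mathsf e_1$ for the first standard basis vector. The letter $K$ denotes a constant that depends only on $P,\sigma^2,R$ and may change from line to line. The block length is always taken sufficiently large.

\section{The Sparse Regression Codebook}\label{sec:code}

Let $N=ML$, and let $A$ be an $n\times N$ matrix with i.i.d.\ $\mathcal N(0,1/n)$ entries. A vector $x\in\R^N$ is divided into $L$ sections $x_1,\dots,x_L\in\R^M$. A message is a vector $\beta\in\R^N$ whose section $\ell$ has exactly one nonzero entry, equal to $c_\ell:=\sqrt{nP_\ell}$. The receiver knows $A$ and observes
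\[
y=A\beta+w,\qquad w\sim\mathcal N(0,\sigma^2I_n),
\]
where $A$, $\beta$ and $w$ are independent. The powers sum to $P$ and decay exponentially:
\begin{equation}\label{eq:power}
P_\ell=P\,\frac{e^{2\C/L}-1}{1-e^{-2\C}}\,e^{-2\C\ell/L}
=\sigma^2(e^{2\C/L}-1)\,e^{2\C(1-\ell/L)}.
\end{equation}
In particular, $2\C\sigma^2/L\le P_\ell\le K/L$.

We fix $0<R<\C$ and let $n\to\infty$ with
\begin{equation}\label{eq:limit}
L\to\infty,\qquad m:=\ln M\to\infty,\qquad Lm/n\to R .
\end{equation}
This includes the choice $M=L^{\mathsf a}$, $L\ln M=nR$ of \cite{RGV} for every $\mathsf a>0$, and allows rounding to integers.

\section{The AMP Channel Decoder}\label{sec:decoder}

Define
\[
\Delta=\frac{\ln(\C/R)}{2\C},\qquad T=\lceil 1/\Delta\rceil,\qquad
\tau_t^2=\sigma^2e^{2\C(1-t\Delta)_+}.
\]
For $x\in\R^M$, let $F(x)=\ln\sum_{j}e^{x_j}$, and let $\pi(x)$ be the probability vector with entries $e^{x_j-F(x)}$. Starting from $\beta^0=0$ and $z^0=y$, the decoder computes, for $0\le t<T$,
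\begin{align}
s^t&=\beta^t+A^*z^t,\label{eq:amp1}\\
\beta^{t+1}_\ell&=c_\ell\,\pi\big(c_\ell s^t_\ell/\tau_t^2\big),\qquad \ell\in[L],\label{eq:amp2}\\
z^{t+1}&=y-A\beta^{t+1}+\frac{z^t}{\tau_t^2}\Big(P-\frac{\norm{\beta^{t+1}}^2}{n}\Big).\label{eq:amp3}
\end{align}
It outputs the message $\hat\beta$ that selects a largest entry of $\beta^T$ in each section. This is exactly the decoder of \cite[Theorem 1]{RGV}, where $\tau_t$ and $T$ are called $\bar\tau_t$ and $T^*$.

\subsection{The Role of the Onsager Term}

The following picture motivates the proof. In sections with enough power, $\beta^{t+1}$ is close to $\beta$. Let $v$ be the part of $\beta^{t+1}$ in the other sections, and let $Q$ be their total power. The vector $v$ is spread over many entries, so its norm is negligible. But $Av$ is not negligible, because the columns that $v$ favors were chosen for their correlation with $z^t$. We will show that
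\[
Av\approx (Q/\tau_t^2)\,z^t .
\]
The last term of \eqref{eq:amp3}, known as the Onsager term, cancels this contribution. What remains is $y$ minus the part of the codeword that has been decoded.

\section{Performance of the AMP Decoder}\label{sec:perf}

Two elementary lemmas precede the theorem. The first concerns one section observed in Gaussian noise. For $\lambda>0$ and $x\in\R^M$, define the \emph{margin}
\[
G_\lambda(x)=
\begin{cases}
x_1-\ln\sum_{j\ge2}e^{x_j}, & \lambda\ge1,\\
F(x)-\max_j x_j, & \lambda<1.
\end{cases}
\]
A large margin means that $\pi(x)$ is close to $\mathsf e_1$ in the first case, and close to zero in the second:
\begin{equation}\label{eq:margin}
\tfrac12\norm{\pi(x)-\mathsf e_1}_1=1-\pi_1(x)\le e^{-G_\lambda(x)}\quad(\lambda\ge1),
\qquad
\norm{\pi(x)}^2\le\max_j\pi_j(x)= e^{-G_\lambda(x)}\quad(\lambda<1).
\end{equation}
Both $F$ and $G_\lambda$ are $2$-Lipschitz for the norm $\norm{\cdot}_\infty$.

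\begin{lem}\label{lem:section}
Let $b=\lambda\sqrt{2m}$ and $X=b^2\mathsf e_1+bZ$, where $Z\sim\mathcal N(0,I_M)$. Then:

(a) $\E F(X)\ge m+b^2/2-K\sqrt m$ if $\lambda<1$;

(b) $\E G_\lambda(X)\ge(\lambda-1)^2m-K\sqrt m$ for all $\lambda>0$.
\end{lem}
\begin{proof} See Appendix \ref{app:section}. \end{proof}

The second lemma locates the sections that are below the threshold $\lambda=1$ at each step. Define the deterministic quantities
\[
\lambda_{t,\ell}=\frac{c_\ell}{\tau_t\sqrt{2m}},\qquad
U_0=[L],\qquad U_{t+1}=\{\ell:\lambda_{t,\ell}<1\},\qquad
Q_t=\sum_{\ell\in U_t}P_\ell .
\]

\begin{lem}\label{lem:schedule}
(a) For $0\le t\le T$ we have $\sigma^2+Q_t\to\tau_t^2$. In particular, $Q_T\to0$.

(b) For $0\le t<T$ and fixed $\delta\in(0,\frac12)$, at most $K\delta L$ sections satisfy $\abs{\lambda_{t,\ell}-1}<\delta$.
\end{lem}
\begin{proof} See Appendix \ref{app:schedule}. \end{proof}

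The section error rate is $\mathcal E_n=\frac1L\sum_{\ell}\mathbf 1\{\hat\beta_\ell\ne\beta_\ell\}$.

\begin{thm}\label{thm:main}
Fix $0<R<\C$, and consider SPARCs satisfying \eqref{eq:power} and \eqref{eq:limit}, decoded by $T$ iterations of \eqref{eq:amp1}--\eqref{eq:amp3}. For every $\epsilon>0$ there is $\kappa>0$ such that
\begin{equation}\label{eq:exp}
\Prob(\mathcal E_n\ge\epsilon)\le e^{-\kappa n}\quad\text{for all sufficiently large } n.
\end{equation}
Consequently $\mathcal E_n\to0$ almost surely: for every $\epsilon>0$,
\begin{equation}\label{eq:as}
\lim_{n_0\to\infty}\Prob(\mathcal E_n<\epsilon\ \text{ for all } n\ge n_0)=1 .
\end{equation}
\end{thm}

\emph{Remarks}:
\begin{enumerate}
\item For $M=L^{\mathsf a}$, statement \eqref{eq:as} is Theorem 1 of \cite{RGV}. The bound \eqref{eq:exp} holds uniformly over the transmitted message, and hence for a random message. Nothing is assumed about the joint law of codes of different lengths.
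\item At a fixed rate, \eqref{eq:exp} has none of the logarithmic losses of the bound in \cite{RV}. That bound, which is stated for finite-length values of $\tau_t$, has other advantages: it displays the dependence on $\epsilon$ and $T$, and allows $R$ to approach $\C$ with $n$. We do not estimate $\kappa$.
\end{enumerate}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Definitions and Notation for the Proof}

An event holds \emph{with overwhelming probability} (w.o.p.) if, for some $\kappa>0$ and all large $n$, it fails with probability at most $e^{-\kappa n}$. We write $Y=o_e(a_n)$ if, for every fixed $\epsilon>0$, we have $\abs{Y}\le\epsilon a_n$ w.o.p. By the union bound, $o_e$ obeys the usual rules for $o$ under finitely many sums and products.

Fix the message $\beta$. After relabeling columns within sections, $\beta_\ell=c_\ell\mathsf e_1$ for every $\ell$. The iterates of \emph{ideal successive cancellation} are
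\[
\bar\beta^t_\ell=\beta_\ell\,\mathbf 1\{\ell\notin U_t\},\qquad
\bar z^t=y-A\bar\beta^t .
\]
The vector $\bar\beta^t$ is deterministic, with $\norm{\beta-\bar\beta^t}^2=nQ_t$ and $\norm{\bar\beta^t}^2=n(P-Q_t)$.

\subsection{Main Convergence Lemma}

\begin{lem}\label{lem:main}
For $0\le t\le T$,
\begin{equation}\label{eq:hyp}
\norm{\beta^t-\bar\beta^t}=o_e(\sqrt n)\qquad\text{and}\qquad
\norm{z^t-\bar z^t}=o_e(\sqrt n).
\end{equation}
\end{lem}

The proof is in Section \ref{sec:lemproof}. Together with Lemma \ref{lem:schedule}(a), the lemma gives
\begin{equation}\label{eq:se}
\tfrac1n\norm{\beta^t-\beta}^2=\tau_t^2-\sigma^2+o_e(1),\qquad 0\le t\le T.
\end{equation}
Thus the state evolution formula for the squared error is a consequence of the comparison.

\subsection{Proof of Theorem \ref{thm:main}}

If $\hat\beta_\ell\ne\beta_\ell$, then the first entry of $\beta^T_\ell$ is at most $c_\ell/2$, so $\norm{\beta^T_\ell-\beta_\ell}^2\ge nP_\ell/4\ge n\C\sigma^2/(2L)$. Summing over such sections and using \eqref{eq:se} with $\tau_T^2=\sigma^2$, we get
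\[
\mathcal E_n\le\frac{2\norm{\beta^T-\beta}^2}{n\C\sigma^2}=o_e(1).
\]
This is \eqref{eq:exp}. A union bound over $n\ge n_0$ gives \eqref{eq:as}. \qed

\section{Proof of Lemma \ref{lem:main}}\label{sec:lemproof}

\subsection{Standard Gaussian Results}

In this subsection and the next, $Z$ is a standard Gaussian vector of the appropriate dimension.

\begin{fact}[{\cite[Theorems 3.20 and 5.6]{BLM}}]\label{fact:conc}
If $f$ is $\gamma$-Lipschitz for the Euclidean norm, then $\operatorname{Var}f(Z)\le\gamma^2$, and $\Prob(f(Z)>\E f(Z)+\alpha)\le e^{-\alpha^2/(2\gamma^2)}$ for $\alpha>0$.
\end{fact}

\begin{fact}\label{fact:max}
For all $k\ge1$, $\ \E\big(\max_{j\le k}Z_j-\sqrt{2\ln k}\big)^2\le K$.
\end{fact}
\begin{proof}
The maximum has mean at most $\sqrt{2\ln k}$ and variance at most $1$, so its mean and median differ by at most $1$. For large $k$ we have $\Prob(Z_1>\sqrt{2\ln k}-2)\ge1/k$, so the median is at least $\sqrt{2\ln k}-2$.
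\end{proof}

\begin{fact}[Chevet--Gordon]\label{fact:chevet}
Let $V\subset\R^N$ be a nonempty deterministic set on which $\norm v\le\rho$. With probability at least $1-e^{-n/2}$,
\[
\sup_{v\in V}\norm{Av}\le2\rho+\frac1{\sqrt n}\,\E\sup_{v\in V}Z^*v .
\]
\end{fact}
\begin{proof}
The Sudakov--Fernique inequality \cite[Theorem 7.2.11]{Ver} states that if all increments of one centered Gaussian process have variance at most those of another, then its expected supremum is at most that of the other. Apply it to $\sqrt n\,\omega^*Av$ and $Z^*v+\rho\,\omega^*Z'$, where $\omega$ ranges over unit vectors and $Z'\sim\mathcal N(0,I_n)$ is independent of $Z$. The increment condition follows from the Frobenius norm identity
\[
\norm{\omega v^*-\tilde\omega\tilde v^*}_{\rm F}^2=\norm{v-\tilde v}^2+(v^*\tilde v)\norm{\omega-\tilde\omega}^2 .
\]
Hence $\E\sup_V\norm{Av}\le\rho+n^{-1/2}\,\E\sup_VZ^*v$. Now use Fact \ref{fact:conc} with $\gamma=\rho/\sqrt n$ and $\alpha=\rho$.
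\end{proof}

\subsection{Uniform Bounds on the Design Matrix}

On $\R^N$ we use the mutually dual norms
\[
\norm x_{1,2}=\Big(\sum_\ell\norm{x_\ell}_1^2\Big)^{1/2},\qquad
\norm x_{\infty,2}=\Big(\sum_\ell\norm{x_\ell}_\infty^2\Big)^{1/2},
\]
which satisfy $\norm x_{\infty,2}\le\norm x\le\norm x_{1,2}$.

For $U\subset[L]$, let $\mathcal V_U$ be the set of $v\in\R^N$ that vanish in the sections outside $U$ and have $v_\ell=c_\ell p_\ell$, with $p_\ell$ a probability vector, for $\ell\in U$. The relative entropy of such a vector is
\[
D(v)=\sum_{\ell\in U}\sum_{j=1}^Mp_{\ell j}\ln(Mp_{\ell j})\in[0,Lm].
\]
The Gibbs variational principle says that for $s\in\R^N$, $\theta>0$ and $v\in\mathcal V_U$,
\begin{equation}\label{eq:gibbs}
\theta\,s^*v-D(v)\le\sum_{\ell\in U}\big[F(\theta c_\ell s_\ell)-m\big],
\end{equation}
with equality when $p_\ell=\pi(\theta c_\ell s_\ell)$ for all $\ell\in U$. Indeed, the right side minus the left side is the sum of the Kullback--Leibler divergences of $p_\ell$ from $\pi(\theta c_\ell s_\ell)$.

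\begin{lem}\label{lem:uniform}
(a) W.o.p., $\norm{Ah}\le K\norm h_{1,2}$ for all $h\in\R^N$, and $\norm{A^*z}_{\infty,2}\le K\norm z$ for all $z\in\R^n$.

(b) Let $U\subset[L]$ be deterministic, and put $Q=\sum_{\ell\in U}P_\ell$. Let $v\in\mathcal V_U$ be a random vector, depending on $A$ in any way, with $\norm v=o_e(\sqrt n)$. Then
\[
\norm{Av}^2\le2QD(v)+o_e(n).
\]
\end{lem}

\begin{proof}
(a) Apply Fact \ref{fact:chevet} to the unit ball $V$ of $\norm\cdot_{1,2}$, with $\rho=1$. By Fact \ref{fact:max} for $Z$ and $-Z$, we have $\E\sup_VZ^*v=\E\norm Z_{\infty,2}\le K\sqrt{Lm}\le K\sqrt n$. This proves the first bound, and the second is its dual.

(b) Fix $\epsilon>0$. For integers $1\le d\le\lceil Lm\rceil$, let $V_d=\{v'\in\mathcal V_U:\norm{v'}\le\epsilon\sqrt n,\ D(v')\le d\}$, and discard the empty sets. Jensen's inequality gives $\E F(\theta c_\ell Z_\ell)\le m+\theta^2c_\ell^2/2$. Therefore \eqref{eq:gibbs} with $s=Z$ yields
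\[
\E\sup_{v'\in V_d}Z^*v'\le\inf_{\theta>0}\Big(\frac d\theta+\frac{\theta nQ}2\Big)=\sqrt{2nQd}.
\]
There are $O(n)$ values of $d$, so w.o.p.\ the conclusion of Fact \ref{fact:chevet} holds for all the sets $V_d$ at once. Also w.o.p., $v\in V_d$ for some $d\le D(v)+1$. On these events,
\[
\norm{Av}\le2\epsilon\sqrt n+\sqrt{2Q(D(v)+1)} .
\]
Squaring proves the claim, since $D(v)\le Kn$ and $\epsilon$ is arbitrary.
\end{proof}

\subsection{Proof of Lemma \ref{lem:main}}

At $t=0$ both differences in \eqref{eq:hyp} are zero. Assume \eqref{eq:hyp} for some $t<T$, and abbreviate
\[
\tau=\tau_t,\qquad\lambda_\ell=\lambda_{t,\ell},\qquad U=U_{t+1},\qquad Q=Q_{t+1}.
\]
We take the three lines \eqref{eq:amp1}--\eqref{eq:amp3} of the decoder in turn.

\subsubsection{Step 1: The test statistic}
We construct $Z\sim\mathcal N(0,I_N)$ such that
\begin{equation}\label{eq:stat}
\norm{s^t-\beta-\tau Z}_{\infty,2}=o_e(\sqrt n).
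\end{equation}
The vector $u=\beta-\bar\beta^t$ is deterministic, and $\norm u^2/n=Q_t\to\tau^2-\sigma^2>0$. Put $\hat u=u/\norm u$ and $g=A\hat u$, so that $\bar z^t=\norm u\,g+w$. Let $g'$ be a copy of $g$ independent of $(A,w)$, and set
\[
A'=A+(g'-g)\hat u^*=A(I-\hat u\hat u^*)+g'\hat u^* .
\]
Since $A(I-\hat u\hat u^*)$ is independent of $g$, the matrix $A'$ has the law of $A$ and is independent of $\bar z^t$. Let $\tilde z$ be $\bar z^t$ rescaled to have norm $\tau\sqrt n$. Then $Z:=(A')^*\tilde z/\tau$ is standard Gaussian.

The vectors $g$, $g'$ and $w/(\sigma\sqrt n)$ are i.i.d.\ $\mathcal N(0,I_n/n)$. By the Chernoff bound, their Gram matrix is $I_3+o_e(1)$. Hence
\begin{equation}\label{eq:lln}
\norm{\bar z^t}=\tau\sqrt n+o_e(\sqrt n),\qquad (g-g')^*\bar z^t=\norm u+o_e(\sqrt n).
\end{equation}
From the definitions,
\[
s^t-\beta-\tau Z=(\beta^t-\bar\beta^t)+A^*(z^t-\bar z^t)+(A')^*(\bar z^t-\tilde z)+\big[(g-g')^*\bar z^t-\norm u\big]\hat u .
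\]
Apply Lemma \ref{lem:uniform}(a) to $A$ and $A'$. In the norm $\norm\cdot_{\infty,2}$, the first two terms are then $o_e(\sqrt n)$ by \eqref{eq:hyp}, and the last two by \eqref{eq:lln}. This proves \eqref{eq:stat}.

\subsubsection{Step 2: The new estimate}
Put
\[
b_\ell=c_\ell/\tau=\lambda_\ell\sqrt{2m},\qquad x_\ell=c_\ell s^t_\ell/\tau^2,\qquad X_\ell=b_\ell^2\mathsf e_1+b_\ell Z_\ell .
\]
Then $\beta^{t+1}_\ell=c_\ell\pi(x_\ell)$, and $X_\ell$ has the law considered in Lemma \ref{lem:section}. We claim that for any deterministic functions $f_\ell$ that are $2$-Lipschitz for $\norm\cdot_\infty$,
\begin{equation}\label{eq:transfer}
\sum_{\ell=1}^L\abs{f_\ell(x_\ell)-\E f_\ell(X_\ell)}=o_e(n).
\end{equation}
By Cauchy--Schwarz and \eqref{eq:stat},
\[
\sum_\ell\norm{x_\ell-X_\ell}_\infty\le\tau^{-2}\sqrt{nP}\,\norm{s^t-\beta-\tau Z}_{\infty,2}=o_e(n),
\]
so we may replace $x_\ell$ by $X_\ell$ in \eqref{eq:transfer}. The sum is then a function of $Z$ with Lipschitz constant at most $2(\sum_\ell b_\ell^2)^{1/2}\le K\sqrt n$. By the variance bound of Fact \ref{fact:conc} in each section, its mean is at most $2\sum_\ell b_\ell\le K\sqrt{Ln}=o(n)$. The tail bound of Fact \ref{fact:conc} now gives \eqref{eq:transfer}.

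Let $r_\ell=\min\{1,e^{-G_{\lambda_\ell}(x_\ell)}\}$, and fix $\delta\in(0,\frac12)$. Take $f_\ell=G_{\lambda_\ell}$ in \eqref{eq:transfer}. W.o.p.\ the sum is at most $\delta^3Lm/2$, so at most $\delta L$ of its terms exceed $\delta^2m/2$. By Lemma \ref{lem:schedule}(b), at most $K\delta L$ sections have $\abs{\lambda_\ell-1}<\delta$. In every other section, Lemma \ref{lem:section}(b) gives
\[
G_{\lambda_\ell}(x_\ell)\ge\delta^2m/2-K\sqrt m ,
\]
so $r_\ell\le\delta$ for large $n$. As $\delta$ is arbitrary, $\sum_\ell r_\ell=o_e(L)$.

Now write
\[
\beta^{t+1}=\bar\beta^{t+1}+h+v,
\]
where $h$ is supported on the sections outside $U$, and $v\in\mathcal V_U$ is the part of $\beta^{t+1}$ in the sections of $U$. By \eqref{eq:margin} and $c_\ell^2\le Kn/L$,
\begin{equation}\label{eq:small}
\norm h_{1,2}^2+\norm v^2\le4\sum_\ell c_\ell^2r_\ell=o_e(n).
\end{equation}
This proves the first half of \eqref{eq:hyp} at $t+1$.

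\subsubsection{Step 3: The new residual}
By \eqref{eq:amp2}, the vector $v$ attains equality in \eqref{eq:gibbs} for $s=s^t$ and $\theta=1/\tau^2$. Use \eqref{eq:transfer} with $f_\ell=F$, then Lemma \ref{lem:section}(a) and $L\sqrt m=o(n)$, to obtain
\[
\frac{(s^t)^*v}{\tau^2}-D(v)=\sum_{\ell\in U}\big[F(x_\ell)-m\big]
\ge\sum_{\ell\in U}\frac{b_\ell^2}2-o_e(n)=\frac{nQ}{2\tau^2}-o_e(n).
\]
Here $(s^t)^*v=(z^t)^*Av+(\beta^t)^*v$, and $\abs{(\beta^t)^*v}\le\sqrt{nP}\,\norm v=o_e(n)$. This gives the first of the three estimates
\[
\frac{(z^t)^*Av}{\tau^2}\ge D(v)+\frac{nQ}{2\tau^2}-o_e(n),\qquad
\norm{Av}^2\le2QD(v)+o_e(n),\qquad
\norm{z^t}^2=n\tau^2+o_e(n).
\]
The second is Lemma \ref{lem:uniform}(b), which applies by \eqref{eq:small}. The third follows from \eqref{eq:hyp} and \eqref{eq:lln}. When we expand the square, the entropy cancels:
\begin{equation}\label{eq:onsager}
\Big\lVert Av-\frac Q{\tau^2}z^t\Big\rVert^2
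\le2QD(v)-2Q\Big(D(v)+\frac{nQ}{2\tau^2}\Big)+\frac{nQ^2}{\tau^2}+o_e(n)=o_e(n).
\end{equation}

Finally, \eqref{eq:amp3} gives
\[
z^{t+1}-\bar z^{t+1}=-Ah-\Big(Av-\frac Q{\tau^2}z^t\Big)+\frac{z^t}{\tau^2}\Big(P-Q-\frac{\norm{\beta^{t+1}}^2}n\Big).
\]
Each term has norm $o_e(\sqrt n)$: the first by Lemma \ref{lem:uniform}(a) and \eqref{eq:small}, the second by \eqref{eq:onsager}, and the third by \eqref{eq:small} and $\norm{\bar\beta^{t+1}}^2=n(P-Q)$. This proves the second half of \eqref{eq:hyp} at $t+1$. Since $T$ does not depend on $n$, the lemma follows. \qed

\appendices

\section{Proof of Lemma \ref{lem:section}}\label{app:section}

If $\lambda\ge1$, Jensen's inequality gives
\[
\E G_\lambda(X)\ge b^2-\ln\big(Me^{b^2/2}\big)=(\lambda^2-1)m\ge(\lambda-1)^2m .
\]

Let $\lambda<1$, and put $k=\lceil M^{\lambda^2}\rceil\le M$. Choose $q=\lfloor M/k\rfloor\ge M^{1-\lambda^2}/4$ disjoint groups of $k$ indices, and let $W_i$ be the maximum of $Z_j$ over group $i$. By Fact \ref{fact:max}, $\E W_i\ge\sqrt{2\ln k}-K\ge b-K$. By convexity of the exponential,
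\[
F(X)\ge\ln\sum_{i=1}^qe^{bW_i}\ge\ln q+\frac bq\sum_{i=1}^qW_i .
\]
Since $b^2=2\lambda^2m$, taking expectations gives $\E F(X)\ge(1+\lambda^2)m-K\sqrt m$, which is (a). Next, $b\le\sqrt{2m}$ implies
\[
\max_jX_j\le b\sqrt{2m}+b\abs{Z_1}+b\,\big\lvert\max_jZ_j-\sqrt{2m}\big\rvert .
\]
By Fact \ref{fact:max}, $\E\max_jX_j\le2\lambda m+K\sqrt m$. Subtracting this from (a) gives (b). \qed

\section{Proof of Lemma \ref{lem:schedule}}\label{app:schedule}

For $t<T$ we have $t\Delta<1$. By \eqref{eq:power}, \eqref{eq:limit} and $\C/R=e^{2\C\Delta}$, uniformly in $\ell$,
\[
\lambda_{t,\ell}^2=\frac{n(e^{2\C/L}-1)}{2m}\,e^{2\C(t\Delta-\ell/L)}
=(1+o(1))\,e^{2\C((t+1)\Delta-\ell/L)} .
\]
So for large $n$, the inequality $\abs{\lambda_{t,\ell}-1}<\delta$ forces $\abs{\ell/L-(t+1)\Delta}<3\delta/\C$. This proves (b). As $\lambda_{t,\ell}$ decreases in $\ell$, the same formula shows that for $0\le t\le T$ we have $U_t=\{\ell:\ell>k_t\}$ with $k_t/L\to\min\{t\Delta,1\}$. Summing the geometric series \eqref{eq:power} gives
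\[
\sigma^2+Q_t=\sigma^2e^{2\C(1-k_t/L)}\to\tau_t^2,
\]
which is (a). \qed

\end{document}
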